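# Continuum Limits of Mass-Lumped FEEC on Random Delaunay Meshes and Alpha Complexes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing the mass matrices of Whitney forms by diagonal ones destroys consistency in general. We determine what the lumped complex converges to on random meshes, in every dimension $n\ge2$ and every form degree, without shape regularity.

First, we consider Delaunay meshes of stationary ergodic point processes on a convex domain with natural boundary conditions. Under moment conditions on the points and weights, the eigenvalues converge almost surely, without spurious modes, to those of a de Rham complex with constant effective Hodge stars. Solutions of source problems with bounded data converge weakly, together with their norms. On Poisson–Delaunay meshes, the scaled identity (for all $n$) and the row-sum and barycentric lumpings (for $n=2,3$) therefore converge to the Euclidean problems after division by one constant per form degree.

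Second, we consider $N$ independent samples from a positive continuous density on a closed submanifold, and their alpha complex at a radius tending to zero more slowly than $(\log N/N)^{1/n}$. The rescaled eigenvalues of its *unweighted* up-Laplacians converge in probability to universal multiples of the coexact Hodge eigenvalues of a conformal metric. No rates are obtained.

## 1 Introduction

In [7], Dabetić replaces the mass matrices of lowest-order finite element exterior calculus (FEEC) by diagonal ones to build multigrid preconditioners for the Hodge-Dirac operator, the mixed Hodge-Laplacian and magnetostatics. Three lumpings are tested: a scaled identity, absolute row sums, and volume ratios of barycentric duals. On shape-regular meshes and under a norm equivalence, the lumped operators are shown to be spectrally equivalent to the Galerkin ones. They serve only as preconditioners, because they are inconsistent in general.

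This raises the question of which continuous problem a lumped operator does solve. For the scaled identity, the lumped Hodge-Laplacian is the combinatorial Laplacian of the mesh. The question is then whether incidence matrices alone can recover the Hodge spectrum.

In this article, we answer both questions for random meshes.

1. On stationary ergodic Delaunay meshes of a convex domain, with natural boundary conditions and under moment conditions, a lumped complex converges almost surely to a de Rham complex with constant effective Hodge stars (Theorem 4.1).
2. On Poisson–Delaunay meshes in 2D and 3D, all three lumpings of [7] satisfy these conditions, and their effective stars are scalars. After normalization, they are convergent discretizations (Theorem 5.1).
3. Take $N$ independent samples from a positive continuous density $\varrho$ on a closed $n$-dimensional submanifold $(M,g)$. Form their alpha complex at a radius $r$ with $(\log N/N)^{1/n}\ll r\ll1$, and let $\mathbf d_k$ be its incidence matrices. Then, for $k<n$ and in probability,
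$$N^{2/n}\lambda_j(\mathbf d_k^{\mathsf T}\mathbf d_k)\longrightarrow\frac{c_{k+1}}{c_k}\,\lambda_j\big(\delta d\text{ on }k\text{-forms of }(M,\varrho^{2/n}g)\big). \tag{1.1}$$
Here $\lambda_j$ is the $j$-th positive eigenvalue, and $c_k$ depends only on $n$ and $k$ (Theorem 4.3).

To see the mechanism, consider 1-forms on a planar lattice triangulation with edge vectors $e_1,e_2,e_3$. The lumped energy density of a constant form $\xi$ is proportional to $\sum_iw_i(\xi\cdot e_i)^2$. This is anisotropic in general, and refinement does not help. An isotropic random mesh prefers no direction. One cannot simply average over it, because the cochain of $\xi$ relaxes by a coboundary of comparable size. The relaxed energy density is nevertheless $c|\xi|^2$ by symmetry, so the whole consistency error reduces to one number per form degree.

Spectral convergence with the consistent Whitney inner product goes back to Dodziuk and Patodi [10], and convergence for circumcentric stars is studied in [14]. For combinatorial inner products, Mantuano [18] compares the discrete and continuous spectra up to constant factors. Lerch and Wahl [17] bound the error of kernel-weighted empirical Dirichlet forms on smooth forms. The idea of restoring isotropy with a random lattice is due to Christ, Friedberg and Lee [4].

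Homogenization is known for functions on random graphs [1, 3, 13, 19], where moment conditions like ours are standard [2]. It is also known for forms with uniformly elliptic coefficients in the continuum [9]. We are not aware of an earlier limit theorem for inconsistent inner products on random complexes in all form degrees.

The main difficulty is compactness modulo closed cochains on meshes with slivers and unbounded vertex degrees. We obtain it by reconstructing forms from Voronoi faces. Intersection numbers of transversal convex sets are at most one in modulus, and this gives a chain homotopy whose bounds do not involve element shapes. Averaging over translations is an idea of Federer and Fleming [12], which also underlies smoothed projections [5]. The limit is identified with stationary correctors and Tartar's oscillating test functions, see [15].

Section 2 states the continuous problems. Section 3 introduces the meshes and proves a deterministic convergence criterion. Section 4 proves the limit theorems, and Section 5 treats concrete lumpings.

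## 2 Continuous Framework

Let $n\ge2$. The set $M\subset\mathbb R^m$ is one of the following:

- the closure of a bounded convex domain $\Omega\ni0$, with $m=n$;
- a compact, connected, smooth $n$-dimensional submanifold without boundary.

### 2.1 Differential Forms

Smooth forms on $M$ are restrictions of smooth forms on $\mathbb R^m$. They are dense in $H\Lambda^k=\{u\in L^2\Lambda^k:du\in L^2\}$.

**Proposition 2.1** ([6, 21]). *There are linear operators $S$ and $P$ such that, for $1<q<\infty$,*
$$u=dSu+S\,du+Pu\qquad\text{whenever }u,du\in L^q .$$
*The operator $S:L^q\Lambda^k\to W^{1,q}\Lambda^{k-1}$ is bounded. The operator $P$ is bounded on $L^q$, has finite rank, and takes values in smooth closed forms.*

On a convex domain, $S$ is the regularized Poincaré operator and $P$ is a weighted mean of 0-forms. On a closed manifold, $S$ is the codifferential of Green's operator and $P$ is the harmonic projection. In particular, smooth closed forms are dense in the closed $L^2$ forms.

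### 2.2 Problems of Interest

Let $A=(A_k)$ be continuous fields of symmetric positive definite maps on $k$-covectors, and put $\langle u,v\rangle_A=\int_MA_ku\cdot v$. Let $\delta$ be the adjoint of $d:H\Lambda^k\to L^2\Lambda^{k+1}$ for these inner products. On a domain, this corresponds to natural boundary conditions.

By Proposition 2.1, the positive spectrum of $\delta d$ on $k$-forms consists of eigenvalues $\lambda_1^k\le\lambda_2^k\le\dots\to\infty$. We set $\lambda_j^k=\infty$ for $k\ge n$.

Let $d^+$ be the Moore–Penrose inverse of $d$, and let $\delta^+$ be its adjoint. With harmonic parts removed from data and solutions, the three problems of [7] are solved by
$$\begin{aligned}
&\text{Hodge-Dirac:}&&(d^++\delta^+)f,\\
&\text{mixed Hodge-Laplacian:}&&\big(d^+f,\ (d^+\delta^++\delta^+d^+)f\big),\\
&\text{magnetostatics:}&&\big(d^+f,\ d^+\delta^+f\big).
\end{aligned}\tag{2.1}$$

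## 3 Discrete Setting

We write $\lesssim$ for inequalities with constants independent of small $h$, and $B_r$ for the open ball of radius $r$ about the origin.

### 3.1 Meshes

Let $X\subset\mathbb R^m$ be a locally finite set of *sites*, and let $\nu(y)$ be the set of sites nearest to $y$. For nonempty $\sigma\subset X$, the Voronoi face is the convex set $V_\sigma=\{y:\sigma\subset\nu(y)\}$. For an open set $U$, define the simplicial complex
$$K(X,U)=\{\sigma:V_\sigma\cap U\neq\emptyset\}.$$
We call $X$ *generic in $U$* if $\nu(y)$ is affinely independent for all $y\in U$. In that case a small perturbation gives, for each $\sigma\in K(X,U)$, a point $y_\sigma\in U$ with $\nu(y_\sigma)=\sigma$. We identify $\sigma$ with the straight simplex it spans and write $x_\sigma$ for its barycenter.

We study $K_h=K(X_h,U_h)$ in two settings.

**Setting D (Delaunay meshes).** Here $M=\overline\Omega$. Let $X$ be a stationary ergodic point process that is almost surely generic in $\mathbb R^n$. Assume that $\operatorname{dist}(0,X)$ and $\#(X\cap[0,1]^n)$ have finite moments of all orders. Put $X_h=hX$ and $U_h=\Omega+B_h$. Thus $K_h$ consists of the Delaunay simplices whose Voronoi faces come within distance $h$ of $\Omega$.

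**Setting A (alpha complexes [11]).** Here $M$ is a closed submanifold, and $\varrho$ is a positive continuous probability density on it. The set $X_h$ consists of $N=h^{-n}$ independent samples from $\varrho$, and $U_h=X_h+B_{r_h}$, where
$$r_h\to0,\qquad r_h/(h|\log h|^{1/n})\to\infty .$$

In Setting A, let $\Pi$ be the nearest-point projection onto $M$. For $p,z\in M$, the component of $z-p$ normal to $M$ at $p$ is $O(|z-p|^2)$. Hence
$$|y-z|^2-|y-\Pi y|^2=(1+O(r_h))\,|z-\Pi y|^2\qquad(y\in U_h,\ z\in M).\tag{3.1}$$

We measure local sizes by
$$\ell_x=1+h^{-1}\sup_{y\in V_x}|y-x|\quad\text{in D},\qquad \ell_x=1+h^{-1}\sup_{y\in V_x\cap U_h}|\Pi y-x|\quad\text{in A}.$$
Put $\ell_\sigma=\max_{x\in\sigma}\ell_x$ and $\bar h=h\max_{\sigma\in K_h}\ell_\sigma$. Then $\operatorname{diam}\sigma\le2\ell_\sigma h$.

Let $\hat M$ be a fixed ball containing $\Omega+B_1$ in D, and let $\hat M=M$ in A. Let $B_\sigma$ be the set of points of $\hat M$ within distance $8\ell_\sigma h$ of a vertex of $\sigma$. Define
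$$g_{h,t}=\sum_\sigma\ell_\sigma^t\,1_{B_\sigma},$$
where the sum runs over the infinite mesh in D and over $K_h$ in A.

**Lemma 3.1.** *In Setting A, for small $h$, $X_h$ is almost surely generic in $U_h$. In both settings, $\sup_y\mathbb E\,g_{h,t}(y)^t\lesssim1$ for every $t\ge1$.*

*Proof.* Consider the map $F=(|y-x_i|^2-|y-x_0|^2)_{i=1}^k$ for distinct $x_i\in M$ with $|y-x_i|<r_h$. The only critical point of $|y-\cdot|^2$ on $M$ within distance $r_h$ of $y$ is $\Pi y$, so $F$ is a submersion. By parametric transversality, for almost every $(x_i)$, zero is a regular value of $y\mapsto F$. If this affine map has a zero, the vectors $x_i-x_0$ are therefore independent. This proves genericity.

Now fix $y$. Suppose that $\sigma$ contributes to $g_{h,t}(y)$ and that $\ell_\sigma$ is comparable to a large number $L$. Then there is a ball without sites, of radius $cLh$ and centered within distance $CLh$ of $y$. In A it can be centered on $M$, by (3.1).

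Such a ball contains one of $O(1)$ fixed balls of half its radius. The probability of this event is thus $O(L^{-j})$ for every $j$. Summing over dyadic $L$ shows that all $\ell_\sigma$ are finite and that the largest contributing value $L_*$ has bounded moments of all orders. Finally,
$$g_{h,t}(y)\lesssim L_*^t\,\#\big(X_h\cap B(y,CL_*h)\big)^{m+1}.$$
The $j$-th moment of $\#(X_h\cap B(y,Lh))$ is $O(L^{nj})$. The Cauchy–Schwarz inequality on each dyadic range of $L_*$ completes the proof. ∎

### 3.2 Mass-Lumping

Let $C_h^k$ be the space of $k$-cochains on $K_h$, with coboundary $d$. Cochains are the coefficient vectors of Whitney forms. For $u\in C_h^k$, put $\hat u_\sigma=h^{-k}u_\sigma$ and
$$\langle u,v\rangle_h=h^n\sum_\sigma w_\sigma\hat u_\sigma\hat v_\sigma,\qquad \|u\|_h^2=\langle u,u\rangle_h,\qquad\|u\|_{h,q}^q=h^n\sum_\sigma|\hat u_\sigma|^q .$$
Let $\delta_h$ be the adjoint of $d$ for $\langle\cdot,\cdot\rangle_h$. Let $\lambda_j^k(h)$ be the $j$-th positive eigenvalue of $\delta_hd$ on $C_h^k$, or $\infty$ if there is none.

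In Setting A we take $w\equiv1$, so that $\delta_hd=N^{2/n}\mathbf d_k^{\mathsf T}\mathbf d_k$.

In Setting D, a measurable function $f_\sigma=f(X,\sigma)$ of the $k$-simplices of the Delaunay mesh of $X$ is *stationary* if it is invariant under simultaneous translation of $X$ and $\sigma$. Its mean is
$$\mathbb M(f)=\mathbb E\sum_{x_\sigma\in[0,1)^n}f_\sigma .$$
We use the same values $f_\sigma$ on the scaled mesh. If $\mathbb M(|f|)<\infty$, the ergodic theorem [8, Section 12.2] gives, almost surely,
$$h^n\sum_\sigma\varphi(x_\sigma)f_\sigma\to\mathbb M(f)\int\varphi\tag{3.2}$$
for all compactly supported Riemann integrable $\varphi$. By Lemma 3.1, $\mathbb M(\ell^t)<\infty$ for all $t$.

**Assumption 3.2.** In Setting D, the weights are positive and stationary. There are finite exponents $a_k,b_k>0$ such that $\mathbb M(w^{a_k}+w^{-b_k})<\infty$ in degree $k$, and
$$\frac1{a_k}+\frac1{b_j}<\frac2n\qquad\text{for }j\in\{k,k+1\},\ j\le n.$$

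In Setting A we put $a_k=b_k=2n$ in all degrees.

**Definition 3.3.** A family of generic realizations, with $h\to0$, is *regular* if
$$\|g_{h,t}\|_{L^t(\hat M)}\lesssim1\ \text{ for every }t,\qquad h^n\sum_{\sigma\in K_h,\ \dim\sigma=k}(w_\sigma^{a_k}+w_\sigma^{-b_k})\lesssim1\ \text{ for every }k.$$
In Setting A we also require $M\subset U_h$ and $\bar h/r_h\to0$.

In D, almost every realization is regular, by Lemma 3.1 and the ergodic theorem. For the rest of this section, we fix a regular family.

Integrating $g_{h,t}^t$ over balls of radius $h$, with $t$ large, gives for every $\varepsilon>0$
$$\bar h\lesssim h^{1-\varepsilon},\qquad\sup_y\#\{\sigma\in K_h:\sigma\text{ has a vertex in }B(y,\bar h)\}\lesssim h^{-\varepsilon}.\tag{3.3}$$
In D, the same size bound holds for all simplices of the infinite mesh that meet $\Omega$. Those meeting a given compact subset of $\Omega$ therefore belong to $K_h$ for small $h$. In A, we have $M+B_{C\bar h}\subset U_h$ for any fixed $C$ and small $h$.

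Hölder's inequality gives, on $C_h^k$,
$$\|u\|_{h,q_k}\lesssim\|u\|_h\lesssim\|u\|_{h,s_k},\qquad\frac1{q_k}=\frac12+\frac1{2b_k},\quad\frac1{s_k}=\frac12-\frac1{2a_k}.\tag{3.4}$$
Here $1<q_k<2<s_k<\infty$, and Assumption 3.2 says that $1/q_j-1/s_k<1/n$ for $j\in\{k,k+1\}$.

### 3.3 Transfer Operators

For $\sigma=[x_0,\dots,x_k]$, let $n_\sigma$ be the unit $k$-covector in the direction of $(x_1-x_0)\wedge\dots\wedge(x_k-x_0)$. On $U_h$, define the form with measure coefficients
$$\Theta u=\sum_\sigma u_\sigma\,n_\sigma\,\mathcal H^{m-k}|_{V_\sigma}.$$
The facets of $V_\sigma$ in $U_h$ are the sets $V_{[x,\sigma]}$. The inward conormal of such a facet, wedged with $n_\sigma$, equals $n_{[x,\sigma]}$. Stokes' theorem therefore gives $d\Theta u=\Theta\,du$ in distributions.

Let $\eta\in C_c^\infty(B_1)$ be a radial probability density on $\mathbb R^m$, and let $\eta_h=h^{-m}\eta(\cdot/h)$. In A, put $\Pi_h=\Pi$. In D, put $\Pi_hx=(1-\kappa\bar h)x$, with $\kappa=\kappa(\Omega)$ so large that $\Pi_h(\Omega+B_{8\bar h})\subset\Omega$. Define
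$$W_hu=(\eta_h*\Theta u)|_M,\qquad(R_h\omega)_\sigma=\int_\sigma\eta_h*\Pi_h^*\omega .$$
Both operators commute with $d$.

**Lemma 3.4.** *For $1<q<s<\infty$,*
$$\|R_h\omega\|_{h,q}\lesssim\|\omega\|_{L^s},\qquad\|W_hu\|_{L^q}\lesssim\|u\|_{h,s}.$$
*Moreover, $W_hR_h\omega\to\omega$ weakly in $L^q$ for every $\omega\in L^s$.*

*Proof.* Put $(\mathcal Af)_\sigma=\ell_\sigma^mh^{-n}\int_{B_\sigma}|f|$. For large $t$, Hölder's inequality gives
$$h^n\sum_\sigma(\mathcal Af)_\sigma^q\lesssim\int g_{h,t}|f|^q\lesssim\|f\|_{L^s}^q .$$
The definitions imply
$$|\widehat{R_h\omega}|\lesssim\mathcal A(\Pi_h^*\omega),\qquad|W_hu|\lesssim\sum_\sigma|\hat u_\sigma|\,1_{B_\sigma},$$
where $\Pi_h^*\omega$ is extended by zero in D. This proves the first bound. The second follows by duality from $\int|W_hu||f|\lesssim h^n\sum_\sigma|\hat u_\sigma|(\mathcal Af)_\sigma$.

For a smooth function $f$ and a smooth form $\omega$, (3.3) shows that $W_hR_h(f\omega)-fW_hR_h\omega\to0$ uniformly. Since $W_hR_h1=1$, we obtain convergence on smooth 0-forms.

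If $W_hR_h\zeta\to\zeta$ in distributions for a smooth form $\zeta$, the same holds for $d\zeta$, and then for $f\,d\zeta$. Every smooth form of positive degree is a finite sum of such products. Induction on the degree, the two bounds and density finish the proof. ∎

**Lemma 3.5 (Shape-Independent Homotopy).** *There are maps $H_h:C_h^k\to C_h^{k-1}$ with $\operatorname{Id}-R_hW_h=dH_h+H_hd$ and*
$$\|H_hu\|_{h,s}\lesssim h^{1-n(1/q-1/s)-\varepsilon}\|u\|_{h,q}\qquad(1\le q\le s<\infty,\ \varepsilon>0).$$

*Proof.* **Step 1: intersection numbers.** Let $c$ be an affine $k$-simplex, possibly degenerate. For almost every $y$, the translate $c+y$ meets each convex face $V_\sigma$ with $\dim\sigma=k$ in at most one point. When $c+y\subset U_h$, let $u[c+y]$ be the sum of the values $u_\sigma$ weighted with the oriented intersection numbers. These numbers lie in $\{0,\pm1\}$. We extend the notation linearly to chains.

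The area formula for the map $c\times V_\sigma\ni(a,b)\mapsto b-a$ gives
$$\int\psi(y)\,u[c+y]\,dy=\int_c\psi(-\,\cdot)*\Theta u\tag{3.5}$$
for test functions $\psi$ with $c+\operatorname{supp}\psi\subset U_h$. Consequently, $(du)[c+y]=u[\partial c+y]$ for almost every such $y$.

**Step 2: representing the identity.** Subdivide $\sigma$ barycentrically, and move the barycenter of each face $\tau$ to $y_\tau$. This defines a chain map $j$. The chain $j\sigma$ is a signed sum of simplices $[y_{\tau_0},\dots,y_{\tau_k}]$, one for each flag $\{x\}=\tau_0\subset\dots\subset\tau_k=\sigma$.

For a site $x'\notin\sigma$, the affine function $z\mapsto|z-x'|^2-|z-x|^2$ is positive at all vertices of such a simplex. Hence $\nu(z)\subset\sigma$ on $j\sigma$, and this persists under sufficiently small translations $y'$.

It follows that $u[j\sigma+y']=\gamma_\sigma u_\sigma$ for some numbers $\gamma_\sigma$, with $\gamma_\sigma=1$ on vertices. Since this map commutes with $d$, induction on the dimension gives
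$$u[j\sigma+y']=u_\sigma\qquad\text{for almost every small }y'.$$

**Step 3: prisms.** Let $F=\Pi_h$ in D and $F=\operatorname{Id}$ in A. Let $j'\sigma$ be the barycentric subdivision of $F\sigma$. For $|y|<h$, the standard prism construction gives chains $\mathfrak p\sigma$ with
$$\partial\mathfrak p\sigma+\mathfrak p\partial\sigma=(j\sigma+y')-(j'\sigma+y).$$
Each $\mathfrak p\sigma$ consists of $O(1)$ affine simplices, and the vertices of each of them come from a single flag.

We claim that the prism lies in $U_h$ and meets only Voronoi cells of sites within distance $C\bar h$ of $\sigma$. In D, this follows because $U_h$ is convex and $F$ moves points by $O(\bar h)$.

In A, let $x$ be the first vertex of the flag, and let $\pi_x$ be the orthogonal projection onto $T_xM$. For $z=y_{\tau_i}$, we have $|\Pi z-x|\le\bar h$, and $z-\Pi z$ is normal to $M$ at $\Pi z$. All vertices coming from the flag therefore lie in the convex set
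$$\{z:|z-x|<r_h,\ |\pi_x(z-x)|\le C\bar h\}\subset U_h .$$
On this set $|\Pi z-x|\lesssim\bar h$, because $\Pi$ is Lipschitz and constant on normal fibers. The sites nearest to $z$ are within distance $\bar h$ of $\Pi z$. This proves the claim.

Define $(H'u)_\sigma$ by averaging $u[\mathfrak p\sigma]$ over small $y'$ and over $y$ with density $\eta_h$. Step 1 applies, since for fixed $y-y'$ the prism is a translate by $y'$. By Step 2 and (3.5),
$$u_\sigma-\int_{F\sigma}\eta_h*\Theta u=(dH'u+H'du)_\sigma .$$

**Step 4: conclusion.** Integrate the smooth form $\eta_h*\Theta u$ over the straight-line homotopy from $\Pi_h(\cdot+y)$ to $F$ on $\sigma$, and average over $y$ with density $\eta_h$. This defines $H''$, and Stokes' theorem gives
$$\int_{F\sigma}\eta_h*\Theta u-(R_hW_hu)_\sigma=(dH''u+H''du)_\sigma .$$
This homotopy stays in $\Omega$ in D, and within distance $C\bar h$ of $M$ in A. For $u\in C_h^k$, it has $k$-volume $O(\bar h^k)$.

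The matrix of $H_h=H'+H''$ thus has entries of size $O((\bar h/h)^k)$ and couples only simplices at distance $O(\bar h)$. By (3.3), its absolute row and column sums are $O(h^{-\varepsilon})$. The change of degree contributes a factor $h$, so $\|H_hu\|_{h,q}\lesssim h^{1-\varepsilon}\|u\|_{h,q}$. Finally, $\|v\|_{h,s}\le h^{-n(1/q-1/s)}\|v\|_{h,q}$. ∎

**Proposition 3.6 (Discrete Regular Decomposition).** *Put $S_h=R_hSW_h+H_h$ and $P_h=R_hPW_h$. Then*
$$\operatorname{Id}=dS_h+S_hd+P_h,\qquad dP_h=0 .$$
*Let $1<q\le s<\infty$ with $1/q-1/s<1/n$. If $\|v_h\|_{h,q}\lesssim1$ and $W_hv_h\to v$ in distributions, then $Sv\in L^{\tilde s}$ for some $\tilde s>s$, and*
$$\|S_hv_h-R_hSv\|_{h,s}+\|P_hv_h-R_hPv\|_{h,s}\to0 .$$
*For small $h$, the map $W_h$ induces an isomorphism in cohomology.*

*Proof.* The identities follow from Proposition 2.1 and Lemma 3.5. Choose $1<\tilde q<q$ and $\tilde s>s$ with $1/\tilde q-1/\tilde s<1/n$. By Lemma 3.4, $W_hv_h\to v$ weakly in $L^{\tilde q}$. By Rellich's theorem, $SW_hv_h\to Sv$ in $L^{\tilde s}$, and likewise for $P$. Now apply the bound for $R_h$, and note that $\|H_hv_h\|_{h,s}\to0$.

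By Lemma 3.5, $W_h$ is injective in cohomology. On a convex domain it is surjective because $W_h1=1$. On a closed manifold it is surjective for small $h$ because $PW_hR_h\to\operatorname{Id}$ on the finite-dimensional space of harmonic forms. ∎

### 3.4 A Convergence Criterion

We write $u_h\rightharpoonup u$ if $\|u_h\|_h\lesssim1$ and $W_hu_h\to u$ in distributions. The convergence then holds weakly in some $L^q$ with $q>1$. Given $A$, we write $u_h\to u$ if in addition $\|u_h\|_h\to\|u\|_A$.

For $f\in L^\infty$, define $f_h$ by $\langle f_h,v\rangle_h=\langle f,W_hv\rangle_A$. Then $\|f_h\|_h\lesssim1$. The lumped solutions are given by (2.1), with $f_h$ and the discrete operators.

**Definition 3.7.** The lumped complexes *converge to $A$* if the following hold in every degree $k$.

- **(C1)** For small $h$, the dimension of $\ker d\cap\ker\delta_h\subset C_h^k$ is the $k$-th Betti number of $M$.
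- **(C2)** $\lambda_j^k(h)\to\lambda_j^k$ for every $j$.
- **(C3)** For every $f\in L^\infty$, each component $u_h$ of a lumped solution satisfies $u_h\to u$, where $u$ is the corresponding component of (2.1).

Taking $j=1$ in (C2) gives a uniform Poincaré inequality. This is the conclusion of [7, Proposition 3.9], here without a norm equivalence.

The next statement follows the pattern of Mosco convergence on varying spaces [16].

**Proposition 3.8.** *A regular family converges to $A$ if the following hold for every smooth $k$-form $\omega$ and $0\le k\le n$.*

- **(G1)** *If $dz_h=0$ and $v_h=R_h\omega+z_h\rightharpoonup v$ along a subsequence, then $\|v\|_A\le\liminf\|v_h\|_h$.*
- **(G2)** *For every $\varepsilon>0$, there are $\alpha_h\in C_h^{k-1}$ with $\max|\hat\alpha_h|\to0$ and $\limsup\|R_h\omega+d\alpha_h\|_h\le\|\omega\|_A+\varepsilon$.*

*Proof.* Property (C1) is part of Proposition 3.6. Call a sequence *admissible* if $\|v_h\|_h+\|dv_h\|_h\lesssim1$. An admissible sequence has a subsequence with $v_h\rightharpoonup v$ and $dv_h\rightharpoonup dv$.

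**Step 1: pairing.** For such a subsequence, $z_h=v_h-S_hdv_h$ is closed. By Proposition 3.6 and (3.4),
$$\|v_h-z_h-R_hS\,dv\|_h\to0 .$$
Approximate $S\,dv$ by smooth forms in $L^{\tilde s}$, with $\tilde s>s_k$, and apply (G1) and Lemma 3.4. This gives $\|v\|_A\le\liminf\|v_h\|_h$. The same holds for $dv$, so $v\in H\Lambda^k$.

Now let $u_h\to u$ be admissible as well. Apply this lower bound to $u_h+tv_h$, expand the squares, and let $t\to0$ from both sides. We obtain
$$\langle u_h,v_h\rangle_h\to\langle u,v\rangle_A .\tag{3.6}$$

**Step 2: recovery sequences.** For smooth $u$, let $\alpha_h$ and $\beta_h$ be given by (G2) for $u$ and $du$. Put $u_h=R_hu+d\alpha_h+\beta_h$, so that $du_h=R_hdu+d\beta_h$. Then $u_h\rightharpoonup u$ and $du_h\rightharpoonup du$, and the upper limits of their norms exceed $\|u\|_A$ and $\|du\|_A$ by at most $\varepsilon$.

Density, a diagonal argument and Step 1 give, for every $u\in H\Lambda^k$, a *recovery sequence* with $u_h\to u$ and $du_h\to du$. If $u$ is closed, we use closed approximants and $\beta_h=0$, so that $u_h$ is closed.

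**Step 3: compactness.** Let $u_h\rightharpoonup u$ be admissible with $\delta_hu_h=0$. Take a recovery sequence $\tilde u_h$ for $u$, and put $v_h=u_h-\tilde u_h\rightharpoonup0$. By Proposition 3.6,
$$\langle u_h,v_h\rangle_h=\langle u_h,S_hdv_h+P_hv_h\rangle_h\to0 .$$
Hence $\|u_h\|_h^2=\langle u_h,\tilde u_h\rangle_h+o(1)\to\|u\|_A^2$. That is, $u_h\to u$.

**Step 4: eigenvalues.** Suppose that $\lambda_j^k(h)$ is bounded along a subsequence. Let $u_h^1,\dots,u_h^j$ be orthonormal eigencochains for the first $j$ positive eigenvalues. They are orthogonal to all closed cochains. By Step 3 and (3.6), a further subsequence converges to orthonormal forms $u^1,\dots,u^j$.

Testing with recovery sequences shows that the $u^i$ are eigenforms of $\delta d$ for the limiting eigenvalues, and that they are orthogonal to all closed forms. For $k\ge n$ this is impossible. In every degree, we conclude that $\liminf\lambda_j^k(h)\ge\lambda_j^k$.

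Conversely, let $k<n$, and take recovery sequences $u_h^i$ for the first $j$ orthonormal eigenforms $u^i$. Let $z_h$ be the orthogonal projection of $u_h^i$ onto the closed cochains. Every weak limit $z$ of $z_h$ is closed, so
$$\|z_h\|_h^2=\langle u_h^i,z_h\rangle_h\to\langle u^i,z\rangle_A=0 .$$
After these projections are subtracted, the Gram matrices of the $u_h^i$ and of the $du_h^i$ still converge by (3.6). The min-max principle gives $\limsup\lambda_j^k(h)\le\lambda_j^k$. This proves (C2).

**Step 5: source problems.** By Step 4, along a subsequence, the discrete eigencochains $u_h^j$ converge to a complete orthonormal system of coexact eigenforms $u^j$. Also $du_h^j\to du^j$, since $\|du_h^j\|_h^2=\lambda_j^k(h)$.

Expand the lumped solutions in the $u_h^j$ and the normalized $du_h^j$. Each coefficient of $f_h$ converges, by the definition of $f_h$. The terms with $j\ge J$ have total norm $O(\max_k\lambda_J^k(h)^{-1/2})$, which is small for large $J$ and small $h$. The limit is therefore (2.1). It does not depend on the subsequence, which proves (C3). ∎

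## 4 Homogenization

### 4.1 Stationary Delaunay Meshes

Consider Setting D. A constant $k$-form $\xi$ defines the stationary cochain $\xi_\sigma=\int_\sigma\xi$ on the mesh of $X$. Define the symmetric map $A_k$ by
$$A_k\xi\cdot\xi=\inf_\chi\,\mathbb M\big(w\,(\xi+d\chi)^2\big),\tag{4.1}$$
where $\chi$ runs over the bounded stationary $(k-1)$-cochains.

**Theorem 4.1 (Limit on Stationary Meshes).** *In Setting D and under Assumption 3.2, the maps $A_k$ are positive definite, and almost surely the lumped complexes converge to $A$.*

*If the law of $X$ and the weights are invariant under permutations and reflections of the coordinates, then $A_k=c_k\operatorname{Id}$. In that case the complexes with weights $w_\sigma/c_k$ converge to the Euclidean de Rham complex.*

*Proof.* **Correctors.** Consider the Hilbert space of stationary cochains with squared norm $\mathbb M(wz^2)$. Let $z^\xi$ be the element of least norm in the closure of $\{\xi+d\chi\}$. It depends linearly on $\xi$. The flux $J^\xi=wz^\xi$ satisfies
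$$\mathbb M(J^\xi d\chi)=0,\qquad\mathbb M(J^\xi\zeta)=\mathbb M(wz^\xi z^\zeta)=A_k\xi\cdot\zeta\tag{4.2}$$
for all constant forms $\zeta$. By Hölder's inequality, $\mathbb M(|J^\xi|^{s_k'})<\infty$, where $s_k'$ is conjugate to $s_k$.

Let $\partial$ be the transpose of $d$. Stationarity gives $\mathbb M(J^\xi d\chi)=\mathbb M(\chi\,\partial J^\xi)$. Choosing $\chi=\operatorname{sign}\partial J^\xi$ shows that $\partial J^\xi=0$.

We write $z^I$ and $J^I$ for $\xi=dx_I$. Fix a regular realization for which (3.2) holds for the countably many stationary functions used below. For smooth $\omega=\sum_I\omega_Idx_I$, (3.3) gives, uniformly on $K_h$,
$$(\widehat{R_h\omega})_\sigma=\sum_I\omega_I(x_\sigma)(dx_I)_\sigma+o(1).\tag{4.3}$$
As before, stationary cochains keep their unscaled values.

**Proof of (G2).** Choose bounded stationary $\chi^I$ such that $dx_I+d\chi^I$ is close to $z^I$. Put $(\alpha_h)_\tau=h^k\sum_I\omega_I(x_\tau)\chi^I_\tau$. Then $\hat\alpha_h=O(h)$, and the scaled values of $R_h\omega+d\alpha_h$ are
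$$\sum_I\omega_I(x_\sigma)(dx_I+d\chi^I)_\sigma+o(1).$$
By (3.2) and (4.2), the upper limit of its norm is as close to $\|\omega\|_A$ as we wish.

Moreover, $R_h\omega+d\alpha_h\rightharpoonup\omega$. Lemma 3.4 and (3.4) thus give $\|\omega\|_{L^1}\lesssim\|\omega\|_A$, so $A_k$ is positive definite.

**Proof of (G1).** Let $\varphi$ be a smooth $k$-form with compact support in $\Omega$. Define a test cochain by $(\hat t_h)_\sigma=\sum_I\varphi_I(x_\sigma)z_\sigma^I$. By (3.2), (4.2) and (4.3),
$$\|t_h\|_h\to\|\varphi\|_A,\qquad\langle t_h,R_h\omega\rangle_h\to\langle\varphi,\omega\rangle_A\quad\text{for smooth }\omega.\tag{4.4}$$
Since $\partial J^I=0$, for small $h$ and every $\alpha\in C_h^{k-1}$,
$$\langle t_h,d\alpha\rangle_h=h^n\sum_{I,\sigma}J_\sigma^I\sum_{\tau\subset\sigma}[\sigma:\tau]\,\frac{\varphi_I(x_\sigma)-\varphi_I(x_\tau)}h\,\hat\alpha_\tau ,$$
where $[\sigma:\tau]$ is the incidence number. The quotient is $O(\ell_\sigma)$.

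Put $G_\tau=\sum_{\sigma\supset\tau}\ell_\sigma^{s_k}$. On the ball of radius $h$ about a vertex of $\tau$, this number is at most $g_{h,s_k}$. Regularity thus gives $h^n\sum_\tau G_\tau^t\lesssim1$ for every $t$. Applying Hölder's inequality twice yields
$$|\langle t_h,d\alpha\rangle_h|\lesssim\Big(h^n\sum_\tau G_\tau|\hat\alpha_\tau|^{s_k}\Big)^{1/s_k}\lesssim\|\alpha\|_{h,s}\qquad(s>s_k).\tag{4.5}$$
Fix $s>s_k$ with $1/q_k-1/s<1/n$.

Now let $v_h=R_h\omega+z_h\rightharpoonup v$ with $dz_h=0$, and put $z=v-\omega$. For a smooth $(k-1)$-form $\beta$, Proposition 3.6 gives
$$v_h=R_h(\omega+Pz+d\beta)+d(S_hz_h-R_h\beta)+e_h,\qquad\|e_h\|_h\to0 .$$
It also gives $\limsup\|S_hz_h-R_h\beta\|_{h,s}\lesssim\|Sz-\beta\|_{L^{\tilde s}}$ for some $\tilde s>s$.

Pair this decomposition with $t_h$, use (4.4) and (4.5), and let $\beta\to Sz$ in $L^{\tilde s}$. Since $A_k\varphi$ is a test form and $v=\omega+Pz+dSz$, we obtain $\langle t_h,v_h\rangle_h\to\langle\varphi,v\rangle_A$. Therefore
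$$\langle\varphi,v\rangle_A\le\|\varphi\|_A\liminf\|v_h\|_h\qquad\text{for all }\varphi,$$
which is (G1). Proposition 3.8 now gives convergence to $A$.

**Symmetry.** Under the invariance assumption, the quadratic form (4.1) is invariant too. Reflections force its off-diagonal entries in the basis $dx_I$ to vanish, and permutations make its diagonal entries equal. Finally, $A_k$ depends only on the weights in degree $k$ and is homogeneous of degree one in them. ∎

### 4.2 Alpha Complexes

In this subsection, $c_k$ is the constant of Theorem 4.1 for the unit-intensity Poisson process in $\mathbb R^n$ with $w\equiv1$. In Setting A, put
$$A_k(p)=c_k\,\varrho(p)^{1-2k/n}.\tag{4.6}$$
Up to the factor $c_k$, this defines the $L^2$ inner product of the metric $\varrho^{2/n}g$.

For $p\in M$, let $h_p=h\varrho(p)^{-1/n}$. Near $p$ we use the chart $\Psi_p(x)=\pi_p(x-p)/h_p$, with values in $T_pM\cong\mathbb R^n$. Let $Q_R=(-R,R)^n$ and $Q_R^p=\Psi_p^{-1}(Q_R)$. We regard covectors on $M$ as covectors on $\mathbb R^m$ through the tangential projections.

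Given $0<\varepsilon<1/10$, fix $\theta\in C_c^\infty(Q_{1-3\varepsilon})$ with $0\le\theta\le1$ and $\theta=1$ on $Q_{1-4\varepsilon}$. Put
$$\theta_p=\theta(\Psi_p/R),\qquad m_p(z)=|Q_R^p|^{-1}\int_M\theta_p\,W_hz .$$

**Lemma 4.2 (Local Energy Bounds).** *Let $\gamma>0$. There are arbitrarily large $R$ such that, for all small $h$ and each $p\in M$, with probability at least $1-\gamma$ there is a subcomplex $K_p\subset K_h$ with the following properties for $0\le k\le n$.*

1. *$K_p$ has $O(R^n)$ simplices, with all vertices in $Q^p_{(1+\varepsilon)R}$. It contains every simplex of $K_h$ with a vertex in $Q^p_{(1-\varepsilon)R}$, and $m_p$ depends only on values on $K_p$.*
2. *Every closed $k$-cochain $z$ on $K_p$ satisfies*
$$\|z\|_{h,K_p}^2\ge(1-2\varepsilon)A_k(p)\,|Q_R^p|\,|m_p(z)|^2 .$$
3. *For every $k$-covector $\xi$ at $p$, there is a cochain $\chi$ supported on simplices with all vertices in $Q^p_{(1-\varepsilon)R}$, such that $|\chi|\le C_\varepsilon h^k|\xi|$ and*
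$$\|\xi+d\chi\|_{h,K_p}^2\le(1+C\varepsilon)A_k(p)\,|Q_R^p|\,|\xi|^2 .$$

*Here $\|\cdot\|_{h,K_p}$ is the lumped norm on $K_p$, $\xi_\sigma=\int_\sigma\xi$, and $C$ depends only on $n$.*

*Proof.* **Step 1: the flat case.** Let $Y$ be a unit-intensity Poisson process, and let $K^R=K(Y,Q_R+B_1)$. Up to scaling, this is Setting D with $\Omega=Q_1$ and $h=1/R$. Almost surely, $K^R$ has $O(R^n)$ simplices, and the Voronoi cells meeting $Q_{2R}$ have diameter $o(R)$. This gives the flat version of property 1 for large $R$.

For a probability measure $\mu$ supported in the ball of radius $\max\varrho^{1/n}$, put
$$\bar z=|Q_R|^{-1}\int\theta(x/R)\,(\mu*\Theta z).$$
We claim that almost surely, for all large $R$, all such $\mu$ and all closed $z$ on $K^R$,
$$\sum_\sigma z_\sigma^2\ge(1-\varepsilon)c_k|Q_R|\,|\bar z|^2 .\tag{4.7}$$
Otherwise there is a sequence of counterexamples with $R\to\infty$, normalized by $\sum z_\sigma^2=|Q_R|$. After rescaling to $Q_1$, a subsequence has a weak limit $v$, and (G1) gives $c_k\|v\|_{L^2}^2\le|Q_1|$.

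The rescaled measures $\Theta z$ have bounded mass, so replacing $\mu$ by $\eta$ changes $\bar z$ by $O(1/R)$. Hence $\bar z\to|Q_1|^{-1}\int\theta v$. The squared modulus of this limit is at most $1/c_k$, a contradiction.

For property 3, choose bounded stationary cochains $\chi^\xi$, linear in $\xi$, with $\mathbb M((\xi+d\chi^\xi)^2)\le(1+\varepsilon)c_k|\xi|^2$. Set them to zero on simplices with a vertex outside $Q_{(1-\varepsilon)R}$. By (3.2), the simplices with all vertices outside this cube contribute $O(\varepsilon R^n|\xi|^2)$. Those with vertices on both sides contribute $o(R^n)|\xi|^2$.

Fix a large $R$ for which all these flat statements hold with probability at least $1-\gamma/2$.

**Step 2: comparison with the sample.** On bounded sets, $\Psi_pX_h$ converges in total variation to $Y$, uniformly in $p$, by the Poisson approximation of the binomial law. We couple the two processes so that they agree on any fixed ball with probability tending to one. In coordinates scaled by $1/h_p$, the sites in that ball are then the points of $Y$, displaced by $O(h)$ in normal directions.

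We claim that, with probability tending to one, $\Psi_p$ identifies the simplices of $K_h$ with a vertex in $Q_{2R}^p$ and the Delaunay simplices of $Y$ with a vertex in $Q_{2R}$.

A Delaunay $n$-simplex of $Y$ has no other site in its closed circumball. After a small displacement of the sites, its vertices remain the nearest sites of some point close to the old circumcenter. This point lies in $U_h$, since $r_h/h\to\infty$. So the simplex and its faces belong to $K_h$.

Conversely, let $\sigma\in K_h$ have a vertex in $Q_{2R}^p$, and let $y\in V_\sigma\cap U_h$. By Lemma 3.1, the points $\Psi_p\Pi y$ arising in this way are bounded in probability. By (3.1), the vertices of $\Psi_p\sigma$ are nearest to $\Psi_p\Pi y$ up to a factor $1+o(1)$. For fixed $Y$ and a fixed bounded region, compactness gives a tolerance $\kappa(Y)>0$ such that sites which are nearest to a point of the region up to a factor $1+\kappa(Y)$ span a Delaunay simplex. This proves the claim.

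Let $K_p$ correspond to $K^R$. Properties 1 and 3 follow from their flat versions, because $|Q_R^p|=(1+o(1))h_p^n|Q_R|$ and $(h/h_p)^{n-2k}=\varrho(p)^{1-2k/n}$.

On bounded sets, the rescaled Voronoi faces are defined by finitely many affine conditions. These depend continuously on the sites and are nondegenerate for generic $Y$. Their surface measures therefore converge to those of the faces of $Y$ times $\mathbb R^{m-n}$. It follows that
$$\big|h_p^k\,m_p(z)-\bar z\big|\le o(1)\Big(\sum_\sigma z_\sigma^2\Big)^{1/2},$$
where $o(1)\to0$ in probability, uniformly in $p$, and $\mu$ is the tangential marginal of $\eta_{h/h_p}$. Together with (4.7), this gives property 2. ∎

**Theorem 4.3 (Limit of Combinatorial Hodge-Laplacians).** *In Setting A, the unweighted complexes converge in probability to the $A$ of (4.6). Precisely, (C1) holds with probability tending to one, and (C2) holds in probability. For (C3), the norms and the pairings with each test form converge in probability. In particular, (1.1) holds.*

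*Proof.* **Reduction to a deterministic family.** Suppose that one of these quantities stays a fixed distance from its limit, with probability at least $4\gamma>0$, along a sequence $h\to0$. For an infinite limit, this means that it stays below a fixed bound.

By Lemma 3.1 and Markov's inequality, there are constants $C_t$ such that $\|g_{h,t}\|_{L^t}\le C_t$ for all $t\in\mathbb N$, with probability at least $1-\gamma$. A union bound shows that the covering radius of $X_h$ in $M$ is $O(h|\log h|^{1/n})$ with probability tending to one. By (3.1), the same bound then holds for $\bar h$.

For $\varepsilon_i=2^{-i}$ with $i\ge4$, apply Lemma 4.2 with failure probability $\gamma\varepsilon_i^2$, and call the resulting radius $R_i$. For small $h$, choose deterministic points $p$ such that the cubes $Q^p_{(1+\varepsilon_i)R_i}$ are disjoint and cover $M$ up to volume $\varepsilon_i$. To do this, pack cubes into finitely many disjoint, nearly isometric charts on which $\varrho$ is nearly constant.

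Call $p$ *good* if the conclusion of Lemma 4.2 holds at $p$. By Markov's inequality, the cubes of the remaining points have total volume at most $\varepsilon_i|M|$, except with probability $\gamma\varepsilon_i$.

For each small $h$ in the sequence, we can therefore select a realization that violates the conclusion and satisfies all these bounds, for those $i$ for which $h$ is small enough. The selected family is regular. We show that it satisfies (G1) and (G2), which contradicts Proposition 3.8.

Fix $\varepsilon=\varepsilon_i$ and $R=R_i$. Sums over $p$ now run over good points. The set $E=M\setminus\bigcup_pQ^p_{(1-4\varepsilon)R}$ has volume $O(\varepsilon)$. For smooth $\omega$, on each $K_p$,
$$(R_h\omega)_\sigma=\int_\sigma\omega(p)+O(h^{k+1}).\tag{4.8}$$

**Proof of (G1).** By (4.8), $v_h$ differs on $K_p$ from a closed cochain by $O(h^{k+1})$. For a smooth form $\varphi$, use property 2 and the inequality $|m_p|^2\ge2\varphi(p)\cdot m_p-|\varphi(p)|^2$. Summing over the disjoint complexes $K_p$ gives
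$$\frac{\|v_h\|_h^2}{1-2\varepsilon}\ge2\int_M\Big(\sum_p\theta_p\Big)A_k\varphi\cdot W_hv_h-\|\varphi\|_A^2-o(1).$$
The function $\sum_p\theta_p$ takes values in $[0,1]$ and equals one outside $E$. Since $W_hv_h$ is bounded in some $L^q$ with $q>1$, replacing this function by one causes an error $O(\varepsilon^{1-1/q})$.

Letting $h\to0$ and then $\varepsilon\to0$ gives $\liminf\|v_h\|_h^2\ge2\langle\varphi,v\rangle_A-\|\varphi\|_A^2$. The supremum over $\varphi$ yields (G1).

**Proof of (G2).** Let $\alpha_h$ be the sum of the cochains from property 3, with $\xi=\omega(p)$. Then $\hat\alpha_h=O(h)$. By (4.8), the complexes $K_p$ contribute at most $(1+C\varepsilon)\|\omega\|_A^2+o(1)$ to $\|R_h\omega+d\alpha_h\|_h^2$.

On every other simplex, $d\alpha_h=0$. For $R$ large, the ball of radius $h$ in $M$ about any of its vertices lies in $E$. These simplices therefore contribute at most
$$Ch^n\sum_{\sigma\notin\bigcup_pK_p}\ell_\sigma^{2k}\lesssim\int_Eg_{h,2n}\lesssim\varepsilon^{1/2},$$
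with constants independent of $\varepsilon$. This proves (G2). ∎

## 5 Examples

### 5.1 The Three Lumpings

On the infinite Delaunay mesh, the weights of [7] are
$$w_\sigma=1,\qquad w_\sigma=\sum_\tau\Big|\int\phi_\sigma\cdot\phi_\tau\Big|,\qquad w_\sigma=\frac{|{\star\sigma}|}{|\sigma|}.$$
Here $\phi_\sigma$ is the Whitney form with $\int_\sigma\phi_\sigma=1$, and $\star\sigma$ is the barycentric dual cell. The last two weights scale like $h^{n-2k}$, in agreement with Section 3.2.

**Theorem 5.1 (Convergence after Normalization).** *Let $X$ be a Poisson process of unit intensity. Assumption 3.2 holds for the scaled identity in every dimension $n\ge2$, and for the row-sum and barycentric lumpings if $n=2,3$. In each case there are constants $c_k>0$, independent of the convex domain, such that the complexes of Setting D with weights $w_\sigma/c_k$ converge almost surely to the Euclidean de Rham complex.*

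*Proof.* The process and the weights are invariant under isometries, so only the moments need checking. For $w\equiv1$ there is nothing to prove. We work at $h=1$ and write $T$ for $n$-simplices.

Every $T\supset\sigma$ has circumradius at most $\ell_\sigma$. Powers of $\ell_\sigma$ and of the number of simplices in the star of $\sigma$ have all moments. By Hölder's inequality, such factors cost an arbitrarily small loss in the exponent, and we hide them in $\lesssim_*$.

**Two integrability facts.** The typical Poisson–Delaunay simplex has vertices $ru_0,\dots,ru_n$ relative to its circumcenter, with $u_i\in S^{n-1}$. Their density is proportional to $r^{n^2-1}e^{-|B_1|r^n}\Delta(u)$, where $\Delta(u)$ is the volume spanned by the $u_i$ [20, Theorem 10.4.4].

For $n=2$, $\Delta=\frac14\prod_{i<j}|u_i-u_j|$. For $n=3$, $\Delta\gtrsim\zeta\prod_{i<j\le2}|u_i-u_j|$, where $\zeta$ is the distance from $u_3$ to the plane of the other three points. Given those points, $\zeta$ has bounded density under the uniform measure on $S^2$. Hölder's inequality then shows that $\Delta^{-\beta}$ is integrable for $\beta<1/3$ if $n=2$, and for $\beta<1$ if $n=3$. Hence
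$$\mathbb M(|T|^{-t})<\infty\quad\text{for }0<t<4/3\ \ (n=2),\qquad0<t<2\ \ (n=3).\tag{5.1}$$

Next, let $F\ge0$ be a function of $r$ points such that $\int_{(B_R)^r}F^t$ is finite and grows polynomially in $R$. Suppose that a stationary $f_\sigma\ge0$ is bounded by $F$ evaluated at $r$ distinct vertices of the star of $\sigma$. Then
$$\mathbb M(f^{t'})<\infty\qquad\text{for }0<t'<t.\tag{5.2}$$
Indeed, by Mecke's formula [20, Section 3.2], the variable $Z=\sum_{R\in\mathbb N}R^{-C}\sum F^t$ has finite mean for large $C$, where the inner sum runs over tuples of distinct sites in $B_R$. The sum defining $\mathbb M(f^{t'})$ is at most $Z^{t'/t}$ times a variable with all moments.

**Bounds for both lumpings.** In both cases,
$$w_x=\frac1{n+1}\sum_{T\ni x}|T|,\qquad w_T=|T|^{-1},\qquad w_\sigma\lesssim_*\sum_{T\supset\sigma}|T|^{-1}.$$
The last bound follows from $|T|\lesssim\ell_\sigma^{n-k}|\sigma|$ and from $|\phi_\tau|\lesssim\ell_\sigma^{n-k}/|T|$ on $T$.

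We claim that $w_\sigma^{-1}\lesssim_*1$ for facets $\sigma$. Let $p$ be the vertex of $T$ opposite to $\sigma$.

- For row sums, $|\phi_\sigma(x)|=|x-p|/(n|T|)$ on $T$. Thus $w_\sigma\gtrsim(\operatorname{diam}T)^2/|T|\gtrsim\ell_\sigma^{2-n}$.
- For barycentric duals in 2D, one of the two angles opposite a Delaunay edge is acute. The corresponding vertex is at distance at least $|\sigma|/2$ from the midpoint, so $w_\sigma\ge1/6$.
- For barycentric duals in 3D, let $o$ and $r$ be the circumcenter and circumradius of $T$. Then $r^2-|x_\sigma-o|^2=\frac13\sum_{x\in\sigma}|x-x_\sigma|^2\gtrsim|\sigma|$. Hence $|{\star\sigma}|\ge|p-x_\sigma|/4\gtrsim|\sigma|/r$.

Together with (5.1), these bounds prove the theorem for $n=2$.

**Edges in 3D.** Put the origin at the midpoint of an edge $e$. Let $p_1,p_2,\dots$ be the vertices of its link in cyclic order. There are at least three of them.

For barycentric duals,
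$$w_e=\frac1{12|e|}\sum_i|p_i\times p_{i+1}|.$$
By (5.2), all positive moments below 3 are finite. Number the link so that $|p_2|$ is maximal. Then $w_e^{-1}\lesssim_*(|p_1\times p_2||p_2\times p_3|)^{-1/2}$. For $t<4$, integrating the $t$-th power over $|p_1|,|p_3|\le|p_2|$ gives $C|p_2|^{6-2t}$, which is locally integrable. So all negative moments below 4 are finite.

For row sums, let $\lambda_0,\lambda_1$ be the barycentric coordinates of the endpoints of $e$. On the tetrahedron $T$ spanned by $e$, $p_i$ and $p_{i+1}$,
$$\int_T|\phi_e|^2\gtrsim|T|\,|\nabla\lambda_0\times\nabla\lambda_1|=|p_i-p_{i+1}|/6 .$$
Thus $w_e$ dominates the perimeter of the link. The link winds around the line through $e$, so
$$w_e\gtrsim|p_1-p_2|+|p_3-p_2|+\operatorname{dist}(p_2,\mathbb Re).$$
For fixed $e$, the right-hand side is a norm in eight linear variables. By (5.2), all negative moments below 8 are finite.

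For $n=3$, we may therefore take any finite exponents below the following values.

| Lumping | $(a_0,b_0)$ | $(a_1,b_1)$ | $(a_2,b_2)$ | $(a_3,b_3)$ |
|---|---|---|---|---|
| Barycentric | $(\infty,2)$ | $(3,4)$ | $(2,\infty)$ | $(2,\infty)$ |
| Row sums | $(\infty,2)$ | $(2,8)$ | $(2,\infty)$ | $(2,\infty)$ |

The largest sum occurring in Assumption 3.2 is $\frac12+\frac18<\frac23$. ∎

**Remark 5.2.** The threshold $2/n$ in Assumption 3.2 cannot be increased. Suppose that $1/a+1/b>2/n$, and choose $0<\alpha<1/a$ and $0<\beta<1/b$ with $\alpha+\beta>2/n$. On a Poisson–Delaunay mesh, put
$$t_x=\max\{1,\operatorname{dist}(x,X\setminus\{x\})^{-n}\},\qquad w_x=t_x^\alpha,\qquad w_{[x,y]}=\max\{t_x,t_y\}^{-\beta},$$
and let all other weights equal one. The moments with $a_0=a$ and $b_1=b$ are finite by (5.2), and all other exponents can be taken arbitrarily large.

With probability tending to one, $\Omega$ contains two nonadjacent vertices with $t_x\ge h^{-n+\varepsilon}$. By (3.3), their indicator functions have Rayleigh quotients $O(h^{-2-\varepsilon+(n-\varepsilon)(\alpha+\beta)})$. For small $\varepsilon$, this forces $\lambda_1^0(h)\to0$ in probability.

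### 5.2 The Constants

Formula (4.1) gives $c_0=\mathbb M(w)$. In top degree, $\partial J=0$ makes the flux constant on positively oriented simplices, and ergodicity makes this constant deterministic. Since $\mathbb M(|T|)=1$, (4.2) then yields $c_n=1/\mathbb M(w^{-1})$.

For row sums and barycentric duals, it follows that $c_0=c_n=1$. Only one constant is needed in 2D, and two in 3D.

Separate normalization in each degree is necessary for the scaled identity.

**Proposition 5.3.** *For the unit-intensity Poisson process in the plane and $w\equiv1$, we have $c_0=1$, $c_2=1/2$ and $c_1\ge\sqrt3$. The limit*
$$\frac{c_1}{c_0}\,d\delta+\frac{c_2}{c_1}\,\delta d$$
*of the rescaled combinatorial Laplacian on edges, written with the Euclidean codifferential, is therefore not a multiple of the Hodge-Laplacian. Its two coefficients differ by a factor of at least 6.*

*Proof.* By Euler's formula, there are on average two triangles per vertex. This gives $c_0$ and $c_2$.

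For bounded stationary 0-cochains $\chi^1,\chi^2$, let $\Phi$ be the piecewise affine map with $\Phi(x)=x+(\chi_x^1,\chi_x^2)$ at the sites. It is at bounded distance from the identity. The images of the triangles meeting $B_R$ thus cover $B_{R-C}$, and (3.2) gives $\mathbb M(|\Phi T|)\ge1$.

By Weitzenböck's inequality, the squared sides of a triangle sum to at least $4\sqrt3$ times its area. Hence
$$\sum_{i=1}^2\mathbb M\big((dx_i+d\chi^i)^2\big)=\tfrac12\,\mathbb M\Big(\sum_{e\subset T}|\Phi e|^2\Big)\ge2\sqrt3 .$$
Taking the infimum gives $c_1\ge\sqrt3$, and so $c_1^2/(c_0c_2)\ge6$. ∎

## 6 Conclusion

Under moment conditions, a lumped complex on a stationary ergodic Delaunay mesh has a continuum limit with the effective Hodge stars (4.1). On Poisson–Delaunay meshes in 2D and 3D, the three lumpings that [7] uses as preconditioners become convergent discretizations after normalization. On closed submanifolds, the incidence matrices of a random alpha complex at the stated radii recover the Hodge spectrum of the sampling metric, up to one universal factor for each coexact part.

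The results have definite limits. We prove no rates, and the fields converge weakly and in norm rather than pointwise. On domains, we use convexity, natural boundary conditions and meshes that are not fitted to the boundary. We make no claim about the convergence of multigrid cycles on these meshes. Quantitative estimates would be the natural next step, since they could supply an approximation property between independent, non-nested random meshes.

## References

[1] R. Alicandro, M. Cicalese, A. Gloria. Integral representation results for energies defined on stochastic lattices and application to nonlinear elasticity. *Arch. Ration. Mech. Anal.* 200, 2011.

[2] S. Andres, J.-D. Deuschel, M. Slowik. Invariance principle for the random conductance model in a degenerate ergodic environment. *Ann. Probab.* 43, 2015.

[3] S. Armstrong, R. Venkatraman. Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds. arXiv preprint, 2023.

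[4] N. H. Christ, R. Friedberg, T. D. Lee. Random lattice field theory: general formulation. *Nucl. Phys. B* 202, 1982.

[5] S. H. Christiansen, R. Winther. Smoothed projections in finite element exterior calculus. *Math. Comp.* 77, 2008.

[6] M. Costabel, A. McIntosh. On Bogovskiĭ and regularized Poincaré integral operators for de Rham complexes on Lipschitz domains. *Math. Z.* 265, 2010.

[7] R. Dabetić. Multigrid preconditioning for FEEC using mass-lumping and transforming smoothers. arXiv:2606.17934, 2026.

[8] D. J. Daley, D. Vere-Jones. *An Introduction to the Theory of Point Processes*, Vol. II, 2nd ed. Springer, 2008.

[9] P. Dario. Quantitative homogenization of differential forms. *Ann. Inst. H. Poincaré Probab. Statist.* 57, 2021.

[10] J. Dodziuk, V. K. Patodi. Riemannian structures and triangulations of manifolds. *J. Indian Math. Soc.* 40, 1976.

[11] H. Edelsbrunner. The union of balls and its dual shape. *Discrete Comput. Geom.* 13, 1995.

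[12] H. Federer, W. H. Fleming. Normal and integral currents. *Ann. of Math.* 72, 1960.

[13] F. Flegel, M. Heida, M. Slowik. Homogenization theory for the random conductance model with degenerate ergodic weights and unbounded-range jumps. *Ann. Inst. H. Poincaré Probab. Statist.* 55, 2019.

[14] J. Guzmán, P. Potu. A framework for analysis of DEC approximations to Hodge-Laplacian problems using generalized Whitney forms. arXiv:2505.08934, 2025.

[15] V. V. Jikov, S. M. Kozlov, O. A. Oleinik. *Homogenization of Differential Operators and Integral Functionals*. Springer, 1994.

[16] K. Kuwae, T. Shioya. Convergence of spectral structures: a functional analytic theory and its applications to spectral geometry. *Comm. Anal. Geom.* 11, 2003.

[17] J.-P. Lerch, M. Wahl. On empirical Hodge Laplacians under the manifold hypothesis. arXiv preprint, 2025.

[18] T. Mantuano. Discretization of Riemannian manifolds applied to the Hodge Laplacian. *Amer. J. Math.* 130, 2008.

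[19] A. Rousselle. Quenched invariance principle for random walks on Delaunay triangulations. *Electron. J. Probab.* 20, 2015.

[20] R. Schneider, W. Weil. *Stochastic and Integral Geometry*. Springer, 2008.

[21] C. Scott. $L^p$ theory of differential forms on manifolds. *Trans. Amer. Math. Soc.* 347, 1995.
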